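# Sharp A Priori Bounds for Customer Aggregation in Distribution Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

When the customers of a capacitated facility location model are merged pro rata into $H$ groups, Geoffrion's theorem bounds the rise in optimal cost by a sum of $H$ terms. That sum can be $H$ times the worst error that can occur. We determine the smallest bound that uses only the demands, unit costs and grouping, and holds for all capacities and throughput costs. For fixed $\delta>0$, we compute in polynomial time a valid bound within a factor $1+\delta$ of this one. The unit costs are arbitrary, provided that the facilities serve discs of bounded overlap or that the graph of facilities sharing customers excludes a fixed minor. For unrestricted links among $K$ facilities, a simple bound comes within a factor $K(K-1)/2$, and the exponent 2 cannot be lowered in polynomial time unless P = NP.

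---

A modeler who merges customers into zones would like to know, before solving anything, how much accuracy will be lost. Geoffrion [10] answered with a closed-form bound for one zone, and added these bounds over the zones. The sum assumes that every zone meets its worst case at the same time. But the zones are served by the same facilities, and their worst cases may be incompatible. This paper finds the true worst case and shows how closely it can be certified in polynomial time.

The closest later work is that of Zipkin [17], who gave a priori and a posteriori bounds for aggregating nodes in network problems. Huberman [11] extended such bounds to convex programs, and [9] surveys the location literature. Coresets for capacitated clustering [8, 13] address a different question: they construct a small instance from geometric or metric data, whereas we evaluate a given grouping with arbitrary costs. We know of no earlier a priori bound for several groups in this model that is guaranteed to be near the best possible one.

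## 1. Main Results

We use Geoffrion's model, written with unit costs $c_{kl}$ and demands $q_l>0$:

$$\text{Minimize}\quad \sum_{kl}q_lc_{kl}y_{kl}+\sum_kF_k(t_k,z_k),\qquad t_k=\sum_lq_ly_{kl},\tag{1}$$

$$\sum_ky_{kl}=1\quad\text{for all }l,\tag{2}$$

$$\underline v_kz_k\le t_k\le\bar v_kz_k\quad\text{for all }k,\tag{3}$$

$$y\ge0,\tag{4}$$

$$z\in Z\subseteq\{0,1\}^K.\tag{5}$$

Here $y_{kl}$ is the share of customer $l$ served by facility $k$, $t_k$ is the throughput of $k$, and $z_k$ says whether $k$ is open. The real-valued functions $F_k$ are arbitrary, and the model is assumed feasible. Sums, minima and maxima range over the allowable links. A *plan* is any $y$ satisfying (2) and (4).

The customers are partitioned into groups $L_1,\dots,L_H$. As in [10], the members of $L_h$ are all linked to the same set $N_h$ of facilities. Aggregation imposes

$$y_{kl}=y_{kl'}\quad\text{whenever }l,l'\text{ lie in the same group.}\tag{6}$$

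Let OPT and AGG be the infimal values of (1)–(5) and (1)–(6). Call $\epsilon$ a *valid bound* if

$$\mathrm{OPT}\le\mathrm{AGG}\le\mathrm{OPT}+\epsilon .$$

In that case every $\eta$-optimal solution of the aggregated model is feasible and $(\eta+\epsilon)$-optimal in the full model.

Put $Q_h=\sum_{l\in L_h}q_l$ and $\bar c_{kh}=\sum_{l\in L_h}q_lc_{kl}/Q_h$. Geoffrion's valid bound is

$$\epsilon_G=\sum_h\epsilon_h,\qquad \epsilon_h=\sum_{l\in L_h}q_l\max_k(\bar c_{kh}-c_{kl}).\tag{7}$$

Now give each facility a price $u_k$ per unit of throughput, and define

$$G_h(u)=Q_h\min_k(\bar c_{kh}+u_k)-\sum_{l\in L_h}q_l\min_k(c_{kl}+u_k),\tag{8}$$

$$G(u)=\sum_hG_h(u),\qquad \epsilon^*=\sup_{u\in\mathbb R^K}G(u).\tag{9}$$

A group of one customer has $G_h\equiv0$, so it may be discarded when computing $\epsilon^*$.

A link $(k,h)$ is *tight* at $u$ if $k$ attains the first minimum in (8). Designate one facility in each component of the bipartite graph of links $(k,h)$. Call $u$ *basic* if it vanishes at the designated facilities and the tight links connect each component. The basic price vectors form a finite set $U$. The *overlap graph* $\Gamma$ joins two facilities when some $N_h$ contains both.

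**Theorem 1 (Sharp Aggregation).**

(a) *The supremum $\epsilon^*$ is attained on $U$. It is a valid bound for all $F_k$, all throughput limits and all $Z$. No smaller number has this property: the error equals $\epsilon^*$ in some uncapacitated model with linear $F_k$.*

(b) *We have $\max_h\epsilon_h\le\epsilon^*\le\epsilon_G\le H\epsilon^*$. For every $H$ there are data with $K=2$ and $\epsilon_G=H\epsilon^*>0$.*

(c) *If $\Gamma$ is connected, then $|U|\le\binom{H+K-2}{K-1}$, and $\epsilon^*$ is found by solving that many transportation problems. This takes polynomial time if $H$ or $K$ is fixed.*

(d) *Fix the limits and $Z$ as well, and let $Y$ be the set of plans feasible with some $z$. The smallest bound valid for all $F_k$ is*

$$\epsilon_Y=\max_{u\in U}\Big\{\sum_hQ_h\min_k(\bar c_{kh}+u_k)-\min_{y\in Y}\sum_{kl}q_l(c_{kl}+u_k)y_{kl}\Big\}\le\epsilon^*.\tag{10}$$

Thus Geoffrion's bound is exact for one group. No bound that uses his data can be smaller than $\epsilon^*$, and no bound that ignores only the $F_k$ can be smaller than $\epsilon_Y$.

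The ingredients of Theorem 1 are classical. At the optimal dual prices of an aggregated transportation problem, $G$ is an a posteriori bound of Zipkin's kind [17]. The passage from throughputs to prices is a case of Toland's duality [16], and the count in (c) is Postnikov's count of trees by degree vectors [12].

Our principal result concerns the case where both $H$ and $K$ are large. Call the links *$s$-local* if:

- each facility comes with a closed disc in the plane, of any positive radius;
- no point lies in more than $s$ of these discs;
- each customer is located in the disc of every facility linked to it.

The discs are part of the input. In statements about running time, all data are rational and written in binary.

**Theorem 2 (Nearly Sharp Bounds in Polynomial Time).** *Fix a rational $\delta>0$. Suppose that the links are $s$-local for a fixed $s$, or that $\Gamma$ excludes a fixed minor (for example, is planar). Then, for arbitrary demands and unit costs, a deterministic polynomial-time algorithm finds prices $\hat u$ such that*

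$$\epsilon^*\le(1+\delta)\,G(\hat u)\le(1+\delta)\,\epsilon^*.\tag{11}$$

Hence $(1+\delta)G(\hat u)$ is a valid bound. It comes with a certificate of near-optimality, because the uncapacitated model with $F_k(t,z)=\hat u_kt$ has error exactly $G(\hat u)$. The degree of the polynomial grows rapidly with $1/\delta$, so Section 4 also gives a cheap bound with a weaker guarantee.

The proof uses shifting [1, 7] and the layering of chordal graphs due to Dvořák and Sereni [6]. Approximation schemes for constraint satisfaction on such graphs are known for explicitly listed finite domains [14]. Our prices are continuous, and computing $\epsilon^*$ is NP-hard even on a cycle, so bounded treewidth does not suffice. The additional step is that basic prices take only polynomially many values once long paths have been destroyed. All four theorems are proved in the Appendix.

## 2. A Numerical Illustration

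Table 1 gives the data of the example in [10]. Costs are in dollars per hundredweight, and demands in thousands of hundredweight.

| | DAL | ATL | CHI | PIT | NY | BOS |
|---|---|---|---|---|---|---|
| SEA | 2.078 | 2.618 | 2.013 | 2.465 | 2.815 | 2.976 |
| LA | 1.387 | 2.182 | 2.054 | 2.426 | 2.786 | 2.960 |
| HOU | 0.243 | 0.789 | 1.067 | 1.313 | 1.608 | 1.804 |
| Demand | 10 | 5 | 10 | 10 | 15 | 10 |

*Table 1: Unit costs and demands*

Form the groups DAL/ATL, CHI/PIT and NY/BOS. Formula (7) gives $\epsilon_G=850+1030+210=2090$ dollars. (The last term appears as 200 in [10], where the averaged costs are rounded.) There are $\binom42=6$ basic price vectors, listed in Table 2 with $u_{\rm SEA}=0$.

| $u_{\rm LA}$ | $u_{\rm HOU}$ | $G_1$ | $G_2$ | $G_3$ | $G$ |
|---|---|---|---|---|---|
| 0.606 | 1.833 | 850 | 0 | 0 | 850 |
| −0.001 | 1.049 | 0 | 1030 | 0 | 1030 |
| 0.0238 | 1.193 | 252 | 152 | 210 | 614 |
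| −0.001 | 1.226 | 830 | 400 | 0 | **1230** |
| 0.0238 | 1.2508 | 830 | 152 | 78 | 1060 |
| −0.001 | 1.1682 | 252 | 400 | 132 | 784 |

*Table 2: Errors at the basic prices*

Geoffrion's bound adds the three column maxima, while $\epsilon^*$ is the largest row total. The guarantee improves from 2090 to 1230 dollars. Handling charges equal to the prices in the fourth row produce exactly that error.

## 3. Condition for the Additive Bound to Be Sharp

**Corollary.** *We have $\epsilon^*=\epsilon_G$ if and only if maximizers $k(l)$ in (7) can be chosen with the following property. Under the averaged costs $\bar c$, serving each $l$ from $k(l)$ is a cheapest plan for the throughputs it generates.*

Indeed, by identity (A3) below, $G(u)=\epsilon_G$ exactly when every customer has a maximizer whose link is tight at $u$. By complementary slackness, prices that make all the chosen links tight exist exactly when the plan is cheapest.

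## 4. Extension to Arbitrary Link Structures

For an edge $ab$ of $\Gamma$, keep only the facilities $a,b$ and the groups linked to both. Let $\epsilon_{ab}$ be the value of (9) for these data. By Theorem 1 it is found by trying the at most $H$ values $u_a-u_b=\bar c_{bh}-\bar c_{ah}$. Put

$$\epsilon_P=\sum_{ab\in\Gamma}\epsilon_{ab}.$$

Let $D$ be the degeneracy of $\Gamma$. This is the least integer for which the facilities can be ordered so that each has at most $D$ earlier neighbors.

**Theorem 3 (Pair Bound).** *For all data,*

$$\epsilon^*\le\epsilon_P\le\min\Big\{\tbinom K2,\;8(D+1)^2\Big\}\,\epsilon^*.$$

*If $\Gamma$ is a forest, then $\epsilon_P=\epsilon^*$. If the links are $s$-local, then $D+1\le9s$.*

The pair bound can exceed $\epsilon_G$, so one should report $\min\{\epsilon_G,\epsilon_P\}$. This number is always within a factor $\min\{H,\binom K2\}$ of $\epsilon^*$. The next result shows that neither exponent can be improved, and it marks the limits of Theorem 2.

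**Theorem 4 (Limits of Computation).** *Suppose that P ≠ NP.*

(a) *For $0<\gamma<1$, no polynomial-time algorithm always returns a number in $[\epsilon^*,K^{2-\gamma}\epsilon^*]$, and none always returns a number in $[\epsilon^*,H^{1-\gamma}\epsilon^*]$. This holds even when all links are allowed and each group has two customers of unit demand.*

(b) *Even when $\Gamma$ is a cycle, (11) cannot be achieved in time polynomial in both the input size and $1/\delta$.*

(c) *No polynomial-time algorithm decides whether $\epsilon_Y=0$. This holds even when $\Gamma$ is planar, all facilities are open, and only two customers are merged.*

The guarantees of Theorems 2 and 3 are relative to $\epsilon^*$, and a bound that exploits the capacities may be smaller on a particular model. Part (c) shows that no guarantee relative to $\epsilon_Y$ is attainable in polynomial time, even for planar $\Gamma$. Its reduction is in the spirit of Thürauf's for gas networks [15].

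## 5. Extension to a Two-Stage Model

Lemma 1 of the Appendix converts a plan into an aggregated plan without changing any throughput. Hence $\epsilon^*$, and every upper bound on it, remains valid when the model has further variables, costs and constraints that involve $y$ only through $t$. This covers the two-stage model of [10], in which sources supply the facilities.

## 6. Consequences for Clustering

Geoffrion proposed merging groups according to the resulting change in $\epsilon_G$. That change can have the wrong sign.

Take two facilities, with all costs at the second equal to zero. Each of two groups has customers of demand 2 and 1. Their unit costs at the first facility are $0,3$ in one group and $0,-3$ in the other. (A constant can be added to make all costs positive.) Each $G_h$ has maximum 2, and the two have disjoint supports. Thus $\epsilon_G=4$ and $\epsilon^*=2$. After the groups are merged, both numbers equal 3. The additive bound reports an improvement although the worst error has grown.

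This cannot happen with $\epsilon^*$. A minimum of sums is at least the sum of the minima, so merging never decreases $G(u)$.

## Appendix: Proofs of the Theorems

Write $x_+=\max\{x,0\}$, and put

$$A(u)=\sum_hQ_h\min_k(\bar c_{kh}+u_k),\qquad C_u(y)=\sum_{kl}q_l(c_{kl}+u_k)y_{kl}.$$

### Proof of Theorem 1

**Lemma 1 (Recovery).** *For every plan $y$ there are a vector $u\in U$ and a plan $\bar y$ satisfying (6), with the same throughputs as $y$, such that*

$$C_0(\bar y)-C_0(y)=A(u)-C_u(y).\tag{A1}$$

*Proof.* Let $t$ be the throughput vector of $y$. Plans that satisfy (6) and have throughputs $t$ correspond to the flows of a transportation problem with supplies $t_k$, demands $Q_h$ and unit costs $\bar c_{kh}$. This problem has the feasible flow $\sum_{l\in L_h}q_ly_{kl}$, which is Geoffrion's recovery rule. Let $\bar y$ correspond to an optimal flow.

The dual maximizes $\sum_hQ_h\pi_h-t\cdot u$ subject to $\pi_h-u_k\le\bar c_{kh}$. Supply equals demand in each component, so we may fix $u=0$ at the designated facilities. The dual region then contains no line, and the optimum is attained at a vertex.

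At a vertex, the binding constraints connect each component. Otherwise the variables of a piece without a designated facility could be shifted slightly in both directions. Hence $\pi_h=\min_k(\bar c_{kh}+u_k)$ and $u\in U$. Duality gives $C_0(\bar y)=A(u)-t\cdot u$. Since $C_u(y)=C_0(y)+t\cdot u$, (A1) follows. ∎

**Lemma 2 (Tests).** *A* test at $a$ *is a group of two customers of unit demand. Their unit costs at facility $a$ are $-1$ and $+1$, and both have the same cost $\beta_k$ at each other linked facility $k$. If there is at least one such $k$, then $\epsilon_h=1$ and*

$$G_h(u)=\Big(1-\big|u_a-\min_{k\ne a}(\beta_k+u_k)\big|\Big)_+ .\tag{A2}$$

*Proof.* Let $\theta=u_a-\min_{k\ne a}(\beta_k+u_k)$. Using $2\min\{x,x'\}=x+x'-|x-x'|$ in (8) gives $G_h=\frac12(|\theta-1|+|\theta+1|)-|\theta|=(1-|\theta|)_+$. The value of $\epsilon_h$ is immediate from (7). ∎

Adding a constant to all unit costs changes neither (7) nor (8), so the negative costs are harmless.

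*Part (d).* The set $Y$ is a finite union of polytopes, so the minimum in (10) exists. Let $(y,z)$ be feasible, and take $\bar y$ from Lemma 1. Then $(\bar y,z)$ is feasible in (1)–(6), and the terms $F_k$ are unchanged. By (A1) the cost rises by at most $\epsilon_Y$. So $\epsilon_Y$ is valid.

Conversely, take any $u\in\mathbb R^K$ and set $F_k(t,z)=u_kt$. Then $\mathrm{OPT}=\min_{y\in Y}C_u(y)$ and $\mathrm{AGG}\ge A(u)$. Thus the error is at least the expression in braces in (10). It follows that $\epsilon_Y$ is attained as an error, and that it is also the maximum of that expression over all of $\mathbb R^K$. The inequality $\epsilon_Y\le\epsilon^*$ follows from $C_u(y)\ge\sum_lq_l\min_k(c_{kl}+u_k)$.

*Part (a).* Open all facilities and make the limits ineffective. Then $Y$ contains all plans, and the expression in braces is $G(u)$. Apply part (d).

*Part (b).* A minimum of averages is at least the average of the minima, so $G_h\ge0$. Let $\sigma_{kh}=\bar c_{kh}+u_k-\min_j(\bar c_{jh}+u_j)\ge0$. Then

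$$G_h(u)=\sum_{l\in L_h}q_l\max_k(\bar c_{kh}-c_{kl}-\sigma_{kh}).\tag{A3}$$

Hence $G_h\le\epsilon_h$, with equality when $u_k=-\bar c_{kh}$ on $N_h$. This gives all the inequalities.

For the example, take two facilities and $H$ tests at facility 1, with $\beta_2=2h$ in test $h$. The functions (A2) are positive on disjoint sets, so $\epsilon^*=1$ and $\epsilon_G=H$.

*Part (c).* Let $u\in U$, and choose a spanning tree $\tau$ of tight links. Let $\kappa_k+1$ be the degree of facility $k$ in $\tau$. Then $\kappa\ge0$ and $\sum_k\kappa_k=H-1$, so there are $\binom{H+K-2}{K-1}$ possible vectors $\kappa$.

Consider the transportation problem with costs $\bar c$, supplies $\kappa_k+1/K$ and unit demands. Delete a link $(k,h)$ from $\tau$. Suppose that the piece containing $k$ has facility set $S$ and $r$ groups. The degrees in $\tau$ of the facilities of $S$ sum to $(|S|+r-1)+1$, so $\sum_{j\in S}\kappa_j=r$. The piece therefore has excess supply $|S|/K>0$.

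Thus the unique flow supported on $\tau$ is positive on every link of $\tau$. It is optimal because it uses only tight links. Every optimal dual solution is then binding on $\tau$, and so has price vector $u$ after normalization. Solving the problem for each $\kappa$, and skipping the infeasible ones, therefore yields all of $U$. ∎

### Proof of Theorem 2

Each $N_h$ is a clique of $\Gamma$. In the local case $|N_h|\le s$. In the excluded-minor case, let $s$ be the number of vertices of the minor, and the same inequality holds.

The next two lemmas adapt known decompositions [4–7]. We state them in the form we need.

**Lemma 3 (Shifting).** *For each fixed $m\ge2$ there is a constant $w$ with the following property. In polynomial time one can find sets $X_0,\dots,X_{m-1}$ of facilities, with no facility in more than four of them, and a tree decomposition of each $\Gamma-X_i$ with bags of size at most $w$.*

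*Proof.* It suffices to bound the treewidth, since a decomposition of fixed width can be found in linear time when one exists [2].

For an excluded minor we use the theorem of [4], made algorithmic in [3]. It partitions the vertices in polynomial time into $m$ sets, so that deleting any one set leaves treewidth bounded in terms of $m$ and the minor.

For discs we follow [7]. Scale so that the largest diameter is 1. A disc has *level* $j$ if its diameter lies in $((m+1)^{-j-1},(m+1)^{-j}]$. For a given $i$, the *$j$-lines* are the horizontal and vertical lines at coordinates $\nu(m+1)^{-j}$ with $\nu\equiv i\pmod m$. Every $j$-line is also a $(j+1)$-line. Hence the closed *$j$-squares* cut out by the $j$-lines form a forest under inclusion.

Let $X_i$ consist of the discs that meet a line of their own level. Each coordinate projection of a level-$j$ disc contains at most two multiples of $(m+1)^{-j}$. So each disc lies in at most four sets $X_i$.

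Give each $j$-square the bag of all discs outside $X_i$ that have level at most $j$ and meet the square. A disc outside $X_i$ lies in the interior of one square of its own level, and the bags containing it form a subtree rooted there. Two such discs that intersect, of levels $j\le j'$, both belong to the bag of the $j'$-square containing the second. Keeping only squares that meet a disc, down to the deepest level present, we obtain a tree decomposition of $\Gamma-X_i$.

Each disc in the bag of a $j$-square contains a disc of diameter $(m+1)^{-j-1}$ that meets the square. These smaller discs lie in a square of side $(m+2)(m+1)^{-j}$, and they cover no point more than $s$ times. Comparing areas bounds the size of the bag by $2s(m+2)^4$. ∎

**Lemma 4 (Short Paths).** *Fix $n\ge2$, and put $P_1=2$ and $P_w=P_{w-1}^{\,n-1}$. Let $\Lambda$ be a chordal graph whose cliques have at most $w$ vertices. In polynomial time one can find sets $W_0,\dots,W_{n-1}$, with no vertex in more than $w-1$ of them, such that every path in each $\Lambda-W_r$ has fewer than $P_w$ vertices.*

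*Proof.* The layering argument is that of [6]. We use induction on $w$. For $w=1$, take empty sets. For $w\ge2$ we may assume that $\Lambda$ is connected. Let $V_0,V_1,\dots$ be the layers of a breadth-first search from one vertex. We need two facts.

(i) *If $C$ is a connected set of vertices in layers deeper than $V_j$, its neighbors in $V_j$ form a clique.* Suppose that two of them, $x$ and $x'$, are nonadjacent. Take a shortest $x$–$x'$ path with interior in $C$, and a shortest one with interior in the layers above $V_j$. Together they form a chordless cycle of length at least four, which is impossible.

(ii) *A clique $C$ within a layer has at most $w-1$ vertices.* This is clear for $V_0$. If $C\subseteq V_{j+1}$, choose $x\in V_j$ with the most neighbors in $C$. Suppose that $x$ is not adjacent to some $p\in C$, and let $x'\in V_j$ be a neighbor of $p$. By the choice of $x$, some $p'\in C$ is adjacent to $x$ but not to $x'$. By (i), $x$ and $x'$ are adjacent. Then $x\,x'\,p\,p'$ is a chordless cycle. So $C\cup\{x\}$ is a clique, and (ii) follows.

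Apply the induction hypothesis in each layer. Let $W_r$ be the union of the $r$-th sets of all layers, together with all layers $V_j$ having $j\equiv r\pmod n$. No vertex lies in more than $w-1$ of these sets.

Put $P=P_{w-1}$. We claim that a path of $\Lambda-W_r$ confined to $d$ consecutive layers has fewer than $P^d$ vertices. The case $d=0$ is trivial. By (i), the vertices of the path in the top one of the $d$ layers, taken in order, form a path in that layer. So there are at most $P-1$ of them. They divide the rest into at most $P$ subpaths, each confined to $d-1$ layers. By induction on $d$, the total is at most

$$P-1+P(P^{d-1}-1)=P^d-1.$$

Every path of $\Lambda-W_r$ is confined to $n-1$ consecutive layers, which completes the proof. ∎

**Lemma 5 (Exact Maximization).** *Fix $w$ and $P$. Let $\Gamma'$ be an induced subgraph of $\Gamma$, given with a tree decomposition whose bags have size at most $w$. Suppose that every path of $\Gamma'$ has fewer than $P$ vertices. Then the sum of the $G_h$ over the groups with $N_h\subseteq V(\Gamma')$ can be maximized in polynomial time.*

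*Proof.* Apply Theorem 1(a) to these groups alone. The maximum is attained at a basic $u$, so each facility is joined by a path of tight links to a facility of price zero. The facilities on this path form a path in $\Gamma'$. Consecutive ones $a,b$ are tight for a common group $h$, and hence $u_b-u_a=\bar c_{ah}-\bar c_{bh}$.

Every $u_k$ is therefore a sum of $P$ terms from the set

$$\{\bar c_{ah}-\bar c_{bh}:\ 1\le h\le H,\ a,b\in N_h\},$$

which contains zero. This gives an explicit list of at most $(Hs^2)^P$ candidate prices, each of polynomial bit length.

The function $G_h$ depends only on the prices in the clique $N_h$, and every clique lies in a bag. Assign each group to one such bag. Dynamic programming over the decomposition now finds the maximum, using tables of at most $(Hs^2)^{Pw}$ entries. ∎

To finish, choose an integer $m\ge5s(1+\delta)/\delta$ and apply Lemma 3. For each $i$, make every bag of $\Gamma-X_i$ a clique. The result is a chordal graph with cliques of size at most $w$. Apply Lemma 4 to it with $n=wm$, obtaining sets $W_{ir}$.

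For each pair $(i,r)$, use Lemma 5 to maximize the sum of the $G_h$ over the groups with no link to $X_i\cup W_{ir}$. Call the maximum $E_{ir}$. Let $\hat u$ attain the largest $E_{ir}$, with price zero at the deleted facilities.

A facility is deleted for at most a fraction $4/m+(w-1)/(wm)\le5/m$ of the pairs $(i,r)$. A group is therefore omitted for at most a fraction $5s/m$ of them. Let $u^*$ maximize $G$. Since every $G_h$ is nonnegative,

$$G(\hat u)\ \ge\ \max_{i,r}E_{ir}\ \ge\ \frac1{mn}\sum_{i,r}E_{ir}\ \ge\ \Big(1-\frac{5s}m\Big)\sum_hG_h(u^*)\ \ge\ \frac{\epsilon^*}{1+\delta}.$$

Together with $G(\hat u)\le\epsilon^*$, this is (11). ∎

### Proof of Theorem 3

Let $G_h^{ab}\ge0$ denote (8) with the minima restricted to $\{a,b\}$. Given $u$ and $h$, let $(a,h)$ be a tight link. Then

$$G_h(u)=\sum_{l\in L_h}q_l\max_b(c_{al}+u_a-c_{bl}-u_b)\le\sum_{b\ne a}\sum_{l\in L_h}q_l(c_{al}+u_a-c_{bl}-u_b)_+=\sum_{b\ne a}G_h^{ab}(u).$$

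Summing over $h$ gives $G(u)\le\epsilon_P$.

Next let $S$ induce a forest in $\Gamma$. The differences $u_a-u_b$ along its edges can be chosen independently, so as to attain every $\epsilon_{ab}$. Give very large prices to the facilities outside $S$. Each clique $N_h$ meets $S$ in at most two facilities. If it meets $S$ in $\{a,b\}$, then $G_h=G_h^{ab}$, and otherwise $G_h\ge0$. Hence

$$\epsilon^*\ge\sum_{ab\in\Gamma,\ a,b\in S}\epsilon_{ab}.\tag{A4}$$

This proves equality for forests. Taking $S$ to be a single edge gives the factor $\binom K2$.

Now order the facilities so that each has at most $D$ earlier neighbors. Mark each independently with probability $\rho=1/(D+1)$. Let $S$ consist of the marked facilities with at most one marked earlier neighbor. Then $S$ induces a forest. Both ends of an edge lie in $S$ if they are marked and none of their at most $2D$ other earlier neighbors is marked. This has probability at least

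$$\rho^2(1-\rho)^{2D}\ge e^{-2}(D+1)^{-2}.$$

Taking expectations in (A4) gives the factor $8(D+1)^2$.

Finally, order $s$-local discs by decreasing radius. Given a disc of radius $r$, each earlier neighbor contains a disc of radius $r$ that meets it. These discs and the given one lie within $3r$ of its center, and they cover no point more than $s$ times. There are thus at most $9s$ of them. ∎

### Proof of Theorem 4

*Part (a).* We use Zuckerman's theorem [18]: for every $\gamma>0$, it is NP-hard to approximate the clique number $\omega$ of an $n$-vertex graph within a factor $n^{1-\gamma}$.

Given prices on the vertices of a graph $J$, call a vertex *cheap* if its price is strictly below that of every other vertex not adjacent to it. The cheap vertices form a clique.

For the factor in $H$, the facilities are the vertices of $J$ and one more, called $0$. Place one test at each vertex $a$. It has $\beta_k=-1$ if $k$ is a vertex not adjacent to $a$, and $\beta_k=0$ otherwise. If this test has $G_h(u)>0$, then (A2) shows that $a$ is cheap. Hence $\epsilon^*\le\omega$. Equality is attained by price 0 on a largest clique and on facility $0$, and price 1 elsewhere. Since $H$ is the number of vertices of $J$, the claim follows.

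For the factor in $K$, the facilities are the $K$ vertices of $J$, and we may assume $\omega\ge2$. Orient the edges arbitrarily. For each edge $(a,b)$, place $M=K^2$ tests at $a$. Number all the tests $j=1,2,\dots$. If test $j$ belongs to $(a,b)$, put

$$\beta_b=0,\qquad\beta_k=3j\ \text{ if $k$ is adjacent to both $a$ and $b$},\qquad\beta_k=-3j\ \text{ for the other }k\ne a,b.$$

Fix $u$. For each test with $G_h(u)>0$, choose a *partner* $k$ attaining the minimum in (A2). Then $|u_a-u_k-\beta_k|<1$. There are two cases.

- The partner is not $b$, so $\beta_k=\pm3j$. Each ordered pair $(a,k)$ accounts for at most one such test. There are therefore fewer than $M$ of them.
- The partner is $b$. Every $k\ne a,b$ that is not adjacent to both then has $u_b\le u_k-3$, and so $u_a<u_k-2$. Thus $a$ and $b$ are cheap. There are at most $M\binom\omega2$ such tests.

Conversely, price 0 on a largest clique and very large prices elsewhere give $G_h=1$ for all tests on the edges of that clique. Therefore

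$$\frac{M\omega^2}4\le M\binom\omega2\le\epsilon^*\le M\Big(\binom\omega2+1\Big)\le\frac{M\omega^2}2.$$

Approximating $\epsilon^*$ within $K^{2-\gamma}$ would approximate $\omega$ within $\sqrt2\,K^{1-\gamma/2}$, which is NP-hard.

*Part (b).* Take a Subset Sum instance with positive integers $p_1,\dots,p_{K-1}$ and target $B$, where $K\ge3$. For each $i<K$, place two tests at facility $i+1$, linked otherwise only to $i$, with $\beta_i=0$ and $\beta_i=Kp_i$. Place one test at facility $K$, linked otherwise only to facility 1, with $\beta_1=KB$. Then $\Gamma$ is a cycle, and each of its edges contributes at most 1 to $G$.

If some subset sums to $B$, then $\epsilon^*=K$. Conversely, if $G(u)>K-1$, then every edge contributes a positive amount. Adding the price differences around the cycle gives $|K\sum_{i\in I}p_i-KB|<K$ for some $I$, so $I$ sums to $B$. Thus $\epsilon^*=K$ or $\epsilon^*\le K-1$, and (11) with $\delta=1/K$ distinguishes the two cases.

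*Part (c).* Take a Partition instance with positive integers $p_i$ summing to $2B$, where $B$ is an integer. Build the following model, with all facilities open.

- Facilities $a$ and $b$ each have throughput fixed at $B+1$. For each $i$, a facility $f_i$ has throughput $t_i\in[0,2p_i]$.
- For each $i$ there are two unmerged customers of demand $p_i$. The first is linked to $f_i$ at unit cost 2 and to $a$ at cost 0. The second is linked to $f_i$ and to $b$, both at cost 0.
- There is one test at $a$, linked otherwise only to $b$, with $\beta_b=0$.

The graph $\Gamma$ is planar. Total demand forces $\sum_it_i=2B$. Let $x$ be the total amount that the $f_i$ send to the first customers. Then $a$ sends $x-B+1$ units to the test, so $|x-B|\le1$.

For given $t$, facility $f_i$ can send its first customer any amount between $(t_i-p_i)_+$ and $\min\{t_i,p_i\}$. Hence the feasible values of $x$ are exactly those with

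$$|x-B|\le\min\{1,\theta\},\qquad\theta=\tfrac12\sum_i\min\{t_i,\,2p_i-t_i\}.$$

Suppose that no subset sums to $B$. Rounding each $t_i$ to the nearer of $0$ and $2p_i$ then changes the total by at least 2. So $\theta\ge1$, and $x=B-1$ is feasible. Every plan has transportation cost at least $2x-(x-B+1)\ge2(B-1)$, with equality at $x=B-1$. There $b$ serves the whole test, so (6) holds. Aggregation thus costs nothing at any feasible $t$, and $\epsilon_Y=0$.

Suppose instead that $I$ sums to $B$. Put $t_i=2p_i$ for $i\in I$, and $t_i=0$ otherwise. Then $\theta=0$, and $a$ must send exactly one unit to the test. This unit costs $-1$ in the full model and $0$ under (6). Choosing the $F_k$ to penalize all other throughputs heavily gives an error of 1. Hence $\epsilon_Y\ge1$. ∎
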